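# Deciding the Optimality of Linear Policies from the Causal Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning in linear-quadratic-Gaussian (LQG) environments are usually stated against the best linear policy. When different actions use different information, as in multi-agent and limited-memory tasks, this benchmark can be far from optimal. Witsenhausen (1968) asked how the optimality of linear policies depends on the information pattern, and whether it is related to multiple minima among linear policies. We answer both questions at the level of causal diagrams, for vector-valued variables, nondegenerate noise and any structure of losses. Linear policies are optimal in every model of a diagram if and only if the best linear policy is unique in every model. We give a necessary and sufficient criterion for this property and decide it in deterministic polynomial time. When every action has a loss on its own inputs, the criterion reduces to d-separation and yields a dichotomy. Either policy gradient converges to the optimum over all measurable policies, or the diagram admits both spurious local minima and arbitrarily bad linear policies.

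## 1 Introduction

LQG problems are a standard setting for the theory of policy learning. Policy gradient finds the best linear controller under full state feedback (Fazel et al., 2018) and under certain decentralized information constraints (Furieri et al., 2020). The value of such a guarantee depends on whether the best linear policy is a good policy. Ho and Chu (1972) proved that it is optimal when information is *partially nested*, meaning that every action sees the inputs of all actions that influence its own inputs. App. C discusses further related work.

Many tasks are not partially nested, and they behave in very different ways. Consider two of them. In Witsenhausen's example, one agent sees a state and perturbs it, and a second agent tries to cancel the result from a noisy reading. The first agent can signal through its action, and nonlinear policies can beat all linear ones by an arbitrarily large factor (Witsenhausen, 1968; Mitter and Sahai, 1999). In a Markov decision process (MDP) with memoryless policies, each action also lacks the inputs of its predecessors. Yet linear policies are optimal there.

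This comparison shows two things. (1) Missing information need not be harmful. (2) Whether it is harmful depends jointly on the dynamics, the observations and the losses. A causal diagram records all three. In his concluding section, Witsenhausen (1968, §9(ii)–(iii)) asked how the optimality of affine policies depends on the information pattern, and whether its failure is related to the appearance of several local minima in the affine class. Several sufficient conditions have been found since. To our knowledge, no exact condition was known for general diagrams, nor was the question known to be decidable. It quantifies over all dimensions, all parameters and all measurable policies.

This paper settles the question for diagrams. Our contributions are as follows. (1) We prove that linear policies are optimal in all models of a diagram exactly when the best linear policy is always unique. The analogous statement for local minima is false. (2) We derive a necessary and sufficient criterion in terms of walks in the diagram. (3) We decide this criterion in deterministic polynomial time. (4) For diagrams with local losses, we prove a dichotomy for policy gradient.

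### 1.1 Preliminaries

A *diagram* $\mathcal G$ is a directed acyclic graph on $n$ nodes, each of which is a *state*, an *action* or a *loss*. Losses have no children. The parents $\mathrm{pa}(X)$ of an action $X$ are states, called its *inputs*. States need not be observed by any action, so hidden confounders are allowed. For actions, $X'\prec X$ means that $X'$ is a strict ancestor of $X$. We use d-separation as in Pearl (2009).

A *model* of $\mathcal G$ gives each node a finite dimension. The stacked states $s$, actions $u$ and losses $\ell$, and the cost $J$, satisfy

$$s=As+Bu+\varepsilon,\qquad \ell=Cs+Du,\qquad J=\mathbb E\Big[\|\ell\|^2+\sum_X u_X^\top R_Xu_X\Big].$$

The $(V,V')$ block of $A,B,C,D$ is arbitrary if $V'\to V$ is an edge, and zero otherwise. The noises of different states are independent centered Gaussians with positive definite covariances. Each effort weight $R_X$ is positive definite. After a change of basis at each node, these covariances and weights are identities. We assume this normalization unless we specify them.

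A *policy* sets each $u_X$ to a measurable function of $s_{\mathrm{pa}(X)}$. A *linear policy* has the form $u=Ks$. We write $J^*$ and $J^{\rm lin}$ for the infimum of $J$ over all policies and over linear policies.

Let $s^\circ=(I-A)^{-1}\varepsilon$ be the states under zero actions, and put $T=(I-A)^{-1}B$ and $M=CT+D$. Then $s=s^\circ+Tu$ and $\ell=Cs^\circ+Mu$. A subscript $X$ on a matrix with rows indexed by actions selects that block row.

## 2 Challenges of Missing Inputs

We study the following property.

**Definition 1 (Linear Completeness).** A diagram is *linearly complete* if $J^{\rm lin}=J^*$ in each of its models.

The possible obstacles are inputs that an action's predecessors have and the action lacks.

**Definition 2 (Missing Inputs).** Let $Z_X=\mathrm{pa}(X)\cup\bigcup_{X'\prec X}\mathrm{pa}(X')$. The states in $Z_X\setminus\mathrm{pa}(X)$ are the *missing inputs* of $X$. A *shared policy* sets each $u_X$ to a measurable function of $s_{Z_X}$.

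Shared policies are partially nested, so the classical theory applies to them (Radner, 1962; Ho and Chu, 1972). All proofs, including one of the next lemma, are in App. B.

**Lemma 1.** *Every model has an optimal shared policy that is linear. Denote its gain, actions and cost by $K^+$, $u^+$ and $J^+$. It is characterized among shared policies of finite cost by*

$$\mathbb E[g_X\mid s^\circ_{Z_X}]=0\ \text{ for all }X,\qquad\text{where } g=u+M^\top\ell. \tag{1}$$

*Every shared policy satisfies*

$$J-J^+\ \ge\ \mathbb E\|u-u^+\|^2, \tag{2}$$

*and $K^+$ is the only linear gain with cost $J^+$. On linear policies, $J$ is a polynomial with compact sublevel sets.*

Thus $J^+\le J^*\le J^{\rm lin}$, and $J^{\rm lin}$ is attained. One might expect a missing input to matter whenever it is d-connected to a loss of the action. The next example shows otherwise.

**Example 1 (A Connected but Useless Input).** Consider states $O,V,W,Y$, actions $X_a,X_b,X_c$, and edges

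$$O\to X_a\to Y\to X_b,\qquad O\to V\leftarrow W,\qquad O\to X_c\leftarrow V.$$

The loss $L_1$ has parents $X_b,X_c$, and the loss $L_2$ has parents $X_c,W$. So $X_c$ tracks $W$, while $X_b$ coordinates with $X_c$. The missing input $O$ of $X_b$ affects $L_1$ through $X_c$. Nevertheless, the diagram is linearly complete: an optimal $X_c$ uses $O$ only to cancel its effect on $V$, which makes $X_c$ independent of $O$.

If the edge $O\to X_c$ is deleted, the diagram is no longer linearly complete, although $J^{\rm lin}\le2J^*$ in every model. App. A verifies these claims. ■

### 2.1 Linear Completeness and Uniqueness

If $K^+$ ignores all missing inputs, it is an optimal policy, as Chu (1972) observed. For a single model this condition is not necessary. For a diagram it is.

**Theorem 1 (Uniqueness).** *For every diagram, the following are equivalent.*

1. *The diagram is linearly complete.*
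2. *In every model, the best linear policy is unique.*
3. *In every model, $K^+_{XO}=0$ whenever $O$ is a missing input of $X$.*

*If these fail, then in some model $J(K)$ has a stationary point that is not a best linear policy.*

In particular, if all stationary points are best linear policies throughout a diagram, then they are optimal among all measurable policies. Theorem 1 gives the relation that Witsenhausen asked about, in terms of global minima. For local minima, only one direction holds.

**Example 2 (A Spurious Minimum in a Complete Diagram).** Take the edges $S\to X_a\to V\to X_b$ and $S\to V$, and one loss with parents $X_a,X_b$. The zero policy has cost zero, so the diagram is linearly complete. App. A gives a scalar model with a local minimum of positive cost. ■

## 3 A Complete Criterion via Routes

By Theorem 1, we must determine which blocks of $K^+$ vanish in all models. To treat all dimensions at once, we replace matrices by noncommuting letters.

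For each edge $V'\to V$ that does not enter an action, introduce two letters: an *up-step* from $V$ to $V'$ and a *down-step* from $V'$ to $V$. They stand for the matrix on that edge and its transpose. In this section, $A,B,C,D$ are node-indexed matrices of up-steps. A star transposes a matrix, reverses words, and exchanges the two letters of each edge. We compute with formal power series in the letters, with rational coefficients.

Define $T$ and $M$ as before, and put $\Sigma=(I-A)^{-1}(I-A^*)^{-1}$. Let $\Gamma_X$ be the state-by-state matrix whose columns in $Z_X$ form $\Sigma_{\cdot Z_X}(\Sigma_{Z_XZ_X})^{-1}$ and whose other columns are zero. These inverses exist because the constant terms are identities. In a model, $\Gamma_Xs^\circ=\mathbb E[s^\circ\mid s^\circ_{Z_X}]$. Let $\hat\Gamma_X$ be $\Gamma_X$ with $A^*$ set to zero. Every word in the $(V,V')$ entry of any of these matrices is a walk from $V$ to $V'$.

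**Definition 3 (Route).** A *link* from an action $X$ to an action $X'$, possibly equal to $X$, is a walk that follows a directed path from $X$ to a loss and then follows backward a directed path from $X'$ to that loss. The interior nodes of both paths must be states. The second path is the link's *return path*.

A *route* $\rho$ from $X_0$ is a sequence of $m\ge0$ links $h_1,\dots,h_m$, where $h_j$ goes from $X_{j-1}$ to $X_j$. The link $h_j$ is *blocked* if its return path, read from $X_j$ to the loss, meets $Z_{X_0},\dots,Z_{X_{j-1}}$ in this order. One state may serve for several consecutive sets. The route is *open* if no link is blocked. Its *values* are the row vectors

$$\varphi_\rho=(M^*C)_{X_m}\Gamma_{X_m}\cdots\Gamma_{X_0},\qquad \hat\varphi_\rho=(M^*C)_{X_m}\hat\Gamma_{X_m}\cdots\hat\Gamma_{X_0}.$$

Two linked actions share a loss, so each needs to predict the other. A route describes $X_0$'s estimate of $X_1$'s estimate, and so on. A blocked link leads to an earlier action whose effect is already accounted for by the observed states.

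**Definition 4 (Demand Graph).** The *demand graph* has the actions and states as nodes, and the following arrows out of each action $X$:

- $X\to O$, for a state $O$, if some open route $\rho$ from $X$ has $(\varphi_\rho)_O\ne0$;
- $X\to X'$, for an action $X'$, if some open route $\rho$ from $X$ has $((\varphi_\rho-\hat\varphi_\rho)T)_{X'}\neq0$.

The second kind of arrow means that $X$ must subtract the effect of $X'$ from what it sees, and therefore needs whatever $X'$ uses.

**Theorem 2 (Complete Criterion).** *There is a model with $K^+_{XO}\ne0$ if and only if $O$ is reachable from $X$ in the demand graph. Hence a diagram is linearly complete if and only if no action reaches one of its missing inputs in the demand graph.*

In Witsenhausen's diagram, the initial state is a parent of the second action's loss. The empty route already gives an arrow to that missing input.

In an MDP with one loss on each pair $(S_t,X_t)$, we have $Z_{X_t}=\{S_1,\dots,S_t\}$ and $\Gamma_{X_t}=\hat\Gamma_{X_t}$. So there are no arrows between actions. On a route from $X_t$, the first link to an action before time $t$ is blocked. Consequently $X_t$ reaches only $S_t$, and the diagram is linearly complete.

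### 3.1 Deciding the Criterion

There are infinitely many routes, and whether a link is blocked depends on the whole route before it. The next lemma shows that a small memory suffices.

**Lemma 2.** *For each action $X_0$, one can construct in polynomial time a nondeterministic automaton with $O(n^5)$ configurations, each labelled by an action, whose runs spell exactly the sequences $X_0,\dots,X_m$ of open routes from $X_0$.*

The values of routes can then be handled by linear algebra. We use two published facts.

- **(F1)** The ring of formal power series over $\mathbb Q$ in finitely many noncommuting letters embeds in a division ring $\mathbb D$, in which the letters generate the free skew field (Cohn, 1995).
- **(F2)** The rank over the free skew field of a matrix whose entries are affine in the letters, with rational coefficients, is computable in deterministic polynomial time (Garg et al., 2016; Ivanyos et al., 2018).

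Let $e_O$ be the unit column vector of the state $O$, and define

$$\Delta_X=\begin{pmatrix}\Gamma_X&0\\0&\hat\Gamma_X\end{pmatrix},\quad \alpha_X=\big((M^*C)_X\ \ (M^*C)_X\big),\quad \beta_O=\begin{pmatrix}e_O\\0\end{pmatrix},\quad \beta_{X'}=\begin{pmatrix}T_{\cdot X'}\\-T_{\cdot X'}\end{pmatrix}.$$

The demand graph contains $X_0\to V$ exactly when $\alpha_{X_m}\Delta_{X_m}\cdots\Delta_{X_0}\beta_V\ne0$ for some open route from $X_0$.

> **Algorithm 1: IsLinearlyComplete**
>
> **Input:** A diagram $\mathcal G$.
>
> For each action $X_0$ and each state or action $V$:
>
> 1. Build the automaton of Lemma 2. Store $\Delta_{X_0}\beta_V$, if nonzero, at each initial configuration.
> 2. For each vector $v$ stored at a configuration $c$, and each transition $c\to c'$ with $c'$ labelled $X$, store $\Delta_Xv$ at $c'$ unless it is in the right $\mathbb D$-span of the vectors already there. Repeat until nothing is added.
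> 3. Add the arrow $X_0\to V$ if $\alpha_Xv\ne0$ for some $v$ stored at a configuration labelled $X$.
>
> **Return** true if and only if no action reaches one of its missing inputs along these arrows.

**Theorem 3.** *Algorithm 1 decides linear completeness in deterministic polynomial time.*

## 4 Consequences for Policy Gradient

The cancellation in Example 1 arises because $X_c$ has no reason to respond to $O$ itself. A common feature of reward design rules this out.

**Definition 5 (Local Losses).** A diagram has *local losses* if, for each action $X$, some loss has $X$ and all of $\mathrm{pa}(X)$ among its parents.

**Definition 6 (Screened Diagram).** Form $\bar{\mathcal G}$ from $\mathcal G$ by replacing each edge $X\to V$ out of an action with the edges $S\to V$ for $S\in\mathrm{pa}(X)$. The diagram is *screened* if, for every action $X$, the set $\mathrm{pa}(X)$ d-separates in $\bar{\mathcal G}$ the missing inputs of $X$ from all losses and actions that are strict descendants of $X$ in $\mathcal G$.

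Partially nested diagrams and MDPs with memoryless policies are both screened.

**Theorem 4 (Global Convergence).** *In every model of a screened diagram, $J^{\rm lin}=J^*$, and every linear policy satisfies*

$$J(K)-J^*\le\tfrac14\,\|I-KT\|^2\,\|I-A-BK\|^2\,\|\nabla J(K)\|_F^2 .$$

*From any initial policy, gradient descent with a sufficiently small constant step converges to the cost $J^*$ at a linear rate.*

**Theorem 5 (Dichotomy).** *Suppose a diagram has local losses and is not screened. Then:*

1. *for every $c>0$, some model has $J^{\rm lin}>cJ^*$;*
2. *in some model, $J(K)$ has a local minimum of cost greater than $J^{\rm lin}$.*

With local losses, four properties therefore coincide: screening, linear completeness, a bounded ratio $J^{\rm lin}/J^*$, and the absence of spurious local minima. Examples 1 and 2 show that these properties separate in general diagrams.

## 5 Conclusion

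We characterized the causal diagrams on which linear policies are optimal for every LQG model. They are exactly the diagrams on which the best linear policy is always unique, and they can be recognized in polynomial time. With local losses, one d-separation test per action also determines whether policy gradient is guaranteed to reach the true optimum.

## A Computations for Examples 1 and 2

**Example 1, with the edge $O\to X_c$.** Let $z=s_V-A_{VO}s_O$. Set $u_a=u_b=0$, and let $u_c$ be the best linear function of $z$. Then $g$ is linear in $(z,s_W)$, which is independent of $(s_O,s_Y^\circ)$. This gives (1) for $X_a$ and $X_b$. The vector $g_{X_c}$ is uncorrelated with $s_O$, and with $z$ by the choice of $u_c$. So (1) holds for $X_c$ too. This linear policy attains $J^+$.

**Example 1, without that edge.** Take the scalar model $s_V=s_O+s_W+\varepsilon_V$, $\ell_1=u_b-u_c$, $\ell_2=u_c-s_W$. Solving (1) gives $u_c^+=2s_V/17$ and $u_b^+=s_O/17$. By Theorem 1, the diagram is not linearly complete.

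Now take any model. Let $P_V,P_W$ denote conditional expectation given $s_V,s_W$, and use the linear policy $u_a=u_b=0$, $u_c=P_VP_Wu_c^+$. Write $\ell^+$ for the losses under $u^+$. Since $u_b^+$ is independent of $s_W$,

$$\ell_1=P_VP_W\ell_1^+,\qquad \ell_2=P_VP_W\ell_2^++(I-P_V)\ell_2^+ .$$

The last two terms are orthogonal, and projections do not increase norms. So the cost is at most $2J^+\le2J^*$.

**Example 2.** Let $s_S\sim N(0,1)$, $s_V=s_S+u_a+\varepsilon_V$ and $\ell=u_a-u_b$. Let $\operatorname{Var}\varepsilon_V$ and both effort weights equal $\eta=0.01$. For $u_a=as_S$ and $u_b=bs_V$,

$$J=(a-b(1+a))^2+\eta b^2+\eta\big(a^2+b^2(1+a)^2+\eta b^2\big).$$

We have $J\ge1$ on the line $a=-1$, while $J(-2,2)<0.13$. So the minimum over $a\le-1$ is attained in the interior. Its cost is positive.

## B Proofs and Algorithm Correctness

### B.1 Proof of Lemma 1

If $O\in Z_X$ and $T_{OX'}\ne0$, then $X'\prec X$, and so $Z_{X'}\subseteq Z_X$. Hence $s_{Z_X}-s^\circ_{Z_X}$ is a function of the actions $X'\prec X$. By induction along $\prec$, under every shared policy, $s_{Z_X}$ and $s^\circ_{Z_X}$ generate the same $\sigma$-field $\mathcal F_X$.

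Consider matrices whose $(X,O)$ block vanishes for $O\notin Z_X$. For such $K$ and $Q$, the products $KT$ and $QT$ are strictly triangular with respect to $\prec$. Therefore

$$Q=(I-KT)^{-1}K,\qquad K=(I+QT)^{-1}Q \tag{3}$$

are mutually inverse polynomial maps on this space. Under them, $u=Ks$ is equivalent to $u=Qs^\circ$. Since $\operatorname{Cov}(s^\circ)\succ0$, the cost is a strictly convex quadratic in $Q$. So it is a polynomial in $K$ with compact sublevel sets and a unique minimizer $K^+$. At that minimizer, $g_X$ is uncorrelated with $s^\circ_{Z_X}$, which gives (1) by Gaussianity.

For square-integrable $u$ and $u'$, with $g$ computed at $u$,

$$J(u')=J(u)+2\,\mathbb E[g^\top(u'-u)]+\mathbb E\|u'-u\|^2+\mathbb E\|M(u'-u)\|^2. \tag{4}$$

If both come from shared policies and $u$ satisfies (1), the linear term vanishes. This proves (2) and the characterization. ∎

### B.2 Proof of Theorem 1

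Lemma 1 shows that statement 3 implies statements 1 and 2. Suppose statement 3 fails in a model $\mathcal M$. Then $J^{\rm lin}(\mathcal M)>J^+(\mathcal M)$.

**Wires.** For each pair $X'\prec X$, fix a directed path from $X'$ to $X$. A *wire* for this pair adds one scalar coordinate to each node of the path except $X$. The new coordinate of a state is that of its predecessor, multiplied by $\gamma$ if the predecessor is an action, plus fresh standard noise. The new coordinates enter no other equation and no loss.

Suppose $X'$ outputs $z/\sqrt\gamma$ on the wire, and each intermediate action outputs $1/\gamma$ times its predecessor's coordinate. Then $X$ can compute $z+\xi/\sqrt\gamma$, where $\xi$ is the sum of the noises on the wire. For $\gamma\ge1$, the effort spent is $O((1+\mathbb Ez^2)/\gamma)$.

**Statement 2 fails.** For each pair $X'\prec X$, add to $\mathcal M$ one wire per original coordinate of $s_{\mathrm{pa}(X')}$. Transmit these coordinates, and apply $K^+$ using the received copies in place of missing inputs. This is a linear policy, and its cost tends to $J^+(\mathcal M)$ as $\gamma\to\infty$. Fix $\gamma$ so that its cost is below $J^{\rm lin}(\mathcal M)$.

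Negating all new coordinates induces an orthogonal involution on linear policies that preserves $J$. A policy fixed by this involution has no gains between old and new coordinates, so it costs at least $J^{\rm lin}(\mathcal M)$. Hence no best linear policy is fixed, and there are at least two of them.

At a minimizer over the fixed subspace, the gradient lies in that subspace by symmetry, and is orthogonal to it by minimality. This point is therefore stationary, which proves the last claim of the theorem.

**Statement 1 fails.** Take $k=n^3+1$ independent copies of $\mathcal M$, stacked node by node, and add a single wire for each pair $X'\prec X$. There are at most $n^3$ new coordinates. By (1), the shared optimum plays $u^+$ in every copy and zero on the wires. Its cost is $kJ^+(\mathcal M)$.

*Linear policies stay a fixed distance above this cost.* Choose $X$ with a missing input $O$ such that $K^+_{XO}\ne0$ in $\mathcal M$. Let $p$ be the dimension of $s_{\mathrm{pa}(X)}$ in $\mathcal M$. Under $K^+$, we have $s=(I-A-BK^+)^{-1}\varepsilon$, which has nonsingular covariance. So the covariance of $(u_X,s_{\mathrm{pa}(X)})$ has rank at least $p+1$. Let $\mu>0$ be its $(p+1)$-st largest eigenvalue.

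In the enlarged model, let $v$ collect the old coordinates of $(u_X,s_{\mathrm{pa}(X)})$ under a linear policy. Let $v^+$ be the same vector under the shared optimum. The covariance of $v^+$ has at least $k(p+1)$ eigenvalues that are at least $\mu$. But $v$ is a linear function of the inputs of $X$, so it lies in a fixed subspace of dimension at most $kp+n^3<k(p+1)$. Thus $\mathbb E\|v-v^+\|^2\ge\mu$.

On the old coordinates of each copy, $s-s^+=T(u-u^+)$, where $T$ is the matrix of $\mathcal M$. By (2), for every $\gamma$,

$$J^{\rm lin}\ \ge\ kJ^+(\mathcal M)+\frac{\mu}{1+\|T\|^2}. \tag{5}$$

*Nonlinear policies approach this cost.* Let $q_j$ round each coordinate toward zero onto the grid $2^{-j}\mathbb Z\cap[-j,j]$. Consider the shared policy $u=K^+q_j(s)$ in every copy. By induction along the diagram, its actions converge pointwise to $u^+$ as $j\to\infty$, and are bounded by a constant times $\|\varepsilon\|$. By dominated convergence, its cost tends to $kJ^+(\mathcal M)$. Fix $j$ so that this cost is strictly below the right side of (5).

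The quantized old inputs of an action take finitely many values. Number them by integers, and let each action transmit that integer on its wires. Each receiver rounds to the nearest valid integer and applies $K^+$ to the quantized values. This policy uses only the inputs allowed by the diagram.

If $|\xi|<\sqrt\gamma/2$ on all wires, the old coordinates agree with those under the quantized shared policy. The probability of this event tends to one as $\gamma\to\infty$. The old action coordinates are uniformly bounded, so they converge in $L^2$, and the effort on the wires tends to zero. For large $\gamma$, the cost is therefore below the bound (5). Hence $J^*<J^{\rm lin}$. ∎

### B.3 Proof of Theorem 2

In a model, (1) says that $u^+=Qs^\circ$, where

$$Q_X=-(M^*C+M^*MQ)_X\,\Gamma_X \tag{6}$$

and a star means transpose. Now read (6) as an equation of formal series. Since $M$ has no constant term, it has a unique solution $Q$. Let $K=(I+QT)^{-1}Q$, also a matrix of series.

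**Lemma 3.** *The series $K_{XO}$ is nonzero if and only if $K^+_{XO}\ne0$ in some model.*

*Proof.* Fix the dimensions. The optimal $Q$ solves a nonsingular linear system whose coefficients are polynomials in the entries of $A,B,C,D$. By (3), $K^+$ is a rational function of these entries with no real poles. Equation (6) determines the Taylor expansion at zero degree by degree. So the expansion of $K^+$ is obtained by substituting the edge matrices and their transposes into $K$. If $K_{XO}=0$, then $K^+_{XO}$ vanishes identically.

Conversely, suppose a word $w=w_1\cdots w_t$ has a nonzero coefficient in $K_{XO}$. Give every node the coordinates $0,\dots,t$. For each $i$, put a variable $z_i$ in the matrix of the edge of $w_i$. Its position is $(i-1,i)$ if $w_i$ is an up-step, and $(i,i-1)$ otherwise. Set all other entries to zero.

Each letter now changes the coordinate by exactly one, and $w_i$ is the only letter with a nonzero $(i-1,i)$ entry. So $w$ is the only word of length $t$ with a nonzero $(0,t)$ entry. Hence $z_1\cdots z_t$ has a nonzero coefficient in that entry of $K^+_{XO}$. ∎

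**Lemma 4.** *If the link $h_j$ of a route is blocked, then $X_j\prec X_i$ and $\Gamma_{X_j}\Gamma_{X_i}=\Gamma_{X_j}$ for all $i<j$.*

*Proof.* The return path leads from $X_j$ to a state of $Z_{X_i}$, and that state is an ancestor of $X_i$. So $X_j\prec X_i$ and $Z_{X_j}\subseteq Z_{X_i}$. The nonzero columns of $\Gamma_{X_j}$ are indexed by $Z_{X_j}$. The rows of $\Gamma_{X_i}$ indexed by $Z_{X_i}$ are rows of the identity. ∎

We now rewrite $K$ as a sum in which no cancellation can occur.

**Step 1: expand over routes.** The entry $(M^*M)_{XX'}$ is the sum of all links from $X$ to $X'$. Iterating (6) gives

$$Q_X=\sum_{\rho\text{ from }X}(-1)^{m+1}h_1\cdots h_m\,\varphi_\rho .$$

Let $F_X$ be the same sum restricted to open routes. Let $E_{XX'}$ be the sum of $(-1)^jh_1\cdots h_j$ over routes from $X$ to $X'$ in which the last link, and no other, is blocked.

Split each route that is not open after its first blocked link $h_j$. By Lemma 4, $\Gamma_{X_j}\cdots\Gamma_{X_0}=\Gamma_{X_j}$. So the route has the same $\varphi$ as its remaining part, which is an arbitrary route from $X_j$. Therefore

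$$Q=F+EQ. \tag{7}$$

**Step 2: identify $E$ inside $FT$.** Setting $A^*=0$ turns $\Sigma$ into $(I-A)^{-1}$, whose entries are sums of upward paths. Split each upward path ending in $Z_X$ at its first visit to $Z_X$. This shows that $(\hat\Gamma_X)_{SO}$ is the sum of the upward paths from $S$ to $O$ whose only node in $Z_X$ is $O$.

It follows that $C\hat\Gamma_{X_m}\cdots\hat\Gamma_{X_0}T$ is the sum of those upward paths from a loss to an action, through states, that meet $Z_{X_m},\dots,Z_{X_0}$ in this order. Each such path is counted once, through its greedy matching to these sets. Thus $(\hat\varphi_\rho T)_{X'}$ is exactly the sum of the links from $X_m$ to $X'$ that would be blocked if appended to $\rho$. Summing over open routes gives

$$FT=E+U,\qquad U_X=\sum_{\rho\text{ open from }X}(-1)^{m+1}h_1\cdots h_m\,(\varphi_\rho-\hat\varphi_\rho)T. \tag{8}$$

Multiply $(I+QT)K=Q$ on the left by $I-E$. By (7) and (8), we obtain $(I+U)K=F$, that is,

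$$K=\sum_{r\ge0}(-U)^rF. \tag{9}$$

**Step 3: nothing else cancels.** Cut a walk into pieces at its visits to actions. Call a piece *bent* if it joins two actions and has a down-step after its visit to a loss. Links are not bent.

Every word of $\varphi_\rho T$ is a single piece, and $\hat\varphi_\rho T$ consists of exactly those terms that are not bent. So a word of $U$ consists of links followed by one bent piece. A word of $F$ consists of links followed by one piece ending at a state.

In both cases the word determines its route. Distinct routes therefore contribute distinct words. Hence $F_{XO}\ne0$ exactly when $X\to O$ is in the demand graph, and $U_{XX'}\ne0$ exactly when $X\to X'$ is.

A word of $U^rF$ has exactly $r$ bent pieces, and each factor from $U$ ends with one of them. So the word determines $r$ and its own factorization. Its coefficient in (9) is, up to sign, the product of the coefficients of its factors. It follows that $K_{XO}\ne0$ exactly when the demand graph has a path from $X$ to $O$. Lemma 3 and Theorem 1 complete the proof. ∎

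### B.4 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** A configuration holds:

- the current action $X$, which is its label;
- two registers $H_1,H_2$, each holding an action already visited, initially $X_0$;
- optionally a *token*, which has an origin (an action) and a position (a state or a loss).

On arriving at an action $X$, including $X_0$, the automaton may copy $X$ into either or both registers. It may discard the token, and it may launch a new one from any action, placing it on a child of that action. Then, while the token is on a state outside $Z_X$, it must move to a child that is a state or a loss, or be discarded. So a surviving token rests in $Z_X$ or on a loss.

The automaton may proceed to $X'$ if there is a link from $X$ to $X'$ and one of the following holds:

- (a) $X'\not\prec H_1$ or $X'\not\prec H_2$;
- (b) the token has origin $X'$ and rests on a loss that $X$ reaches by a directed path with only states in its interior.

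There are $O(n^5)$ configurations, and the transitions are found by graph search.

*Every run comes from an open route.* In case (a), any link to $X'$ is unblocked by Lemma 4. In case (b), use the token's trajectory as the return path. The token has greedily matched this path against the sets $Z_{X_i}$ encountered since its launch. It reached the loss, so the matching failed. The path then cannot meet the full sequence of sets in order either.

*Every open route comes from a run.* Call a time $j$ a *record* if $X_j\prec X_i$ for all $i<j$. Time $0$ is a record.

Let $i<j$ be consecutive records. The set $Z_{X_i}$ is contained in all the earlier sets. So if the return path of $h_j$ met $Z_{X_i},\dots,Z_{X_{j-1}}$ in order, $h_j$ would be blocked. Launch the token at time $i$ along this return path. It reaches the loss by time $j-1$, and (b) permits move $j$.

For the other moves, define *pivot* times. Let $t_0=0$, and let $t_{k+1}$ be the first time $t>t_k$ with $X_t\prec X_{t_k}$. Keep the action of the latest pivot in $H_1$. Then (a) permits every move at a time that is not a pivot.

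Define the *level* of an action $X$ as the number of pivots $t_k$ of the whole route with $X_{t_k}\not\prec X$. By transitivity, $X_{t_k}\not\prec X$ holds exactly when the level of $X$ exceeds $k$. Keep in $H_2$ an action of greatest level among those visited so far. If the pivot $t_k$ is not a record, some earlier action has level greater than $k$. Then so does $H_2$, and (a) permits the move. ∎

**Proof of Theorem 3.** Each vector stored at a configuration has the form $\Delta_{X_m}\cdots\Delta_{X_0}\beta_V$ for a run ending there. Left multiplication by $\Delta_X$ is right $\mathbb D$-linear. By induction on the length of a run, the vectors stored at termination span all vectors of this form at each configuration. By Lemma 2, step 3 therefore finds exactly the arrows of the demand graph. Theorem 2 gives correctness.

At most $2n$ vectors are stored per configuration. So, for each pair $(X_0,V)$, there are $O(n^6)$ stored vectors, each a product of $O(n^6)$ factors. We keep them as unevaluated products. Every test in steps 2 and 3 is then a rank computation for a matrix given by an expression of polynomial length, built from affine matrices by sums, products and inverses.

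Such a matrix can be written as $P\Lambda^{-1}P'$, where $P,P'$ are constant and $\Lambda$ is an invertible affine matrix of polynomial size. This follows by the standard induction:

- an affine matrix $N$ is the upper right block of $\left(\begin{smallmatrix}I&-N\\0&I\end{smallmatrix}\right)^{-1}$;
- sums use $\operatorname{diag}(\Lambda_1,\Lambda_2)$;
- products use $\left(\begin{smallmatrix}\Lambda_1&-P_1'P_2\\0&\Lambda_2\end{smallmatrix}\right)$;
- inverses use $\left(\begin{smallmatrix}\Lambda&P'\\P&0\end{smallmatrix}\right)$.

All coefficients remain integers of polynomial bit length. By the Schur complement, the rank of $\left(\begin{smallmatrix}\Lambda&P'\\P&0\end{smallmatrix}\right)$ is the size of $\Lambda$ plus the rank of $P\Lambda^{-1}P'$. Rank is unchanged under extension of division rings, so (F1) and (F2) compute it in deterministic polynomial time. ∎

### B.5 Proof of Theorem 4

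Fix a linear policy $K$ and put $\lambda=(I-KT)^{-\top}g$. Differentiating $u=K(s^\circ+Tu)$ gives $du=(I-KT)^{-1}(dK)s$. Hence the gradient with respect to the gains of $X$ is

$$\nabla_XJ=2\,\mathbb E[\lambda_Xs_{\mathrm{pa}(X)}^\top].$$

For a random vector $v$ indexed by actions, put $(\Pi v)_X=\mathbb E[v_X\mid\mathcal F_X]$. Apply (4) with $u'=u^+$. In the linear term, $g$ may be replaced by $\Pi g$. Completing the square gives $J(K)-J^+\le\mathbb E\|\Pi g\|^2$.

The block $g_X=((I-KT)^\top\lambda)_X$ involves only $\lambda_X$ and the $\lambda_{X'}$ with $X\prec X'$. For these, $\mathcal F_X\subseteq\mathcal F_{X'}$. So $\Pi g=\Pi(I-KT)^\top\Pi\lambda$, and

$$J(K)-J^+\le\|I-KT\|^2\,\mathbb E\|\Pi\lambda\|^2 .$$

The vector $\lambda_X$ is a linear function of $u_X$ and of the losses and actions that descend from $X$. Under $K$, all variables follow structural equations on $\bar{\mathcal G}$ with independent noises. Screening therefore gives $(\Pi\lambda)_X=\mathbb E[\lambda_X\mid s_{\mathrm{pa}(X)}]$. Also $\operatorname{Cov}(s)\succeq\|I-A-BK\|^{-2}I$. By the Gaussian regression formula,

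$$\mathbb E\|(\Pi\lambda)_X\|^2=\tfrac14\operatorname{tr}\big(\nabla_XJ\,\operatorname{Cov}(s_{\mathrm{pa}(X)})^{-1}\,\nabla_XJ^\top\big)\le\tfrac14\|I-A-BK\|^2\|\nabla_XJ\|_F^2 .$$

Summing over $X$ proves the stated inequality with $J^+$ in place of $J^*$. At a best linear policy the gradient vanishes, so $J^{\rm lin}=J^+=J^*$.

Finally, the initial sublevel set is compact. On a ball containing a neighborhood of it, the prefactor and the Hessian of $J$ are bounded. A small enough constant step therefore stays in the sublevel set and contracts $J-J^*$ by a fixed factor (Polyak, 1963). ∎

### B.6 Proof of Theorem 5

**A connecting walk.** Since the diagram is not screened, there are actions $X'\prec X$ and a state $O\in\mathrm{pa}(X')\setminus\mathrm{pa}(X)$ that is d-connected in $\bar{\mathcal G}$, given $\mathrm{pa}(X)$, to a loss or action descending from $X$. If it is an action, replace it by its local loss, which has all the parents of that action. So we may assume it is a loss $L$.

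There is then a walk from $O$ to $L$ in $\bar{\mathcal G}$ on which the visits to $\mathrm{pa}(X)$ are exactly the colliders (Shachter, 1998). Its interior nodes are states, since all other nodes of $\bar{\mathcal G}$ are sinks outside $\mathrm{pa}(X)$. Suppose it has $m-1$ colliders. They cut it into $m$ segments, each with a unique source, which is a state. Expand each edge that is not in $\mathcal G$ into a two-edge path through an action.

**The model.** Give each visit of the walk, except the final one to $L$, its own scalar coordinate. A state coordinate is the sum of the coordinates pointing into it on the walk, plus noise. The noise has variance $1$ at the $m$ sources and $\sigma^2$ elsewhere. An action coordinate is called a *relay*, and is intended to copy the coordinate pointing into it. Let $o$ be the first coordinate of the walk, $c_1,\dots,c_{m-1}$ those of the colliders, and $w$ the last one.

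Add coordinates along two directed paths in the same way, with relays and noise variance $\sigma^2$:

- a shortest path from $X'$ to $X$, starting with a free coordinate $e$ of $X'$ and ending with a coordinate $y$ of a parent of $X$;
- a path from $X$ to $L$, starting with a free coordinate $x$ of $X$ and ending with a coordinate $\tilde x$ of a parent of $L$.

Give $L$ the component $\tilde x-w$. For each relay, give the corresponding local loss the component $\sqrt\omega\,(\text{relay}-\text{predecessor})$. Set all effort weights to $\eta I$. Unused nodes receive one isolated coordinate.

Call a policy *obedient* if every relay copies exactly. The cost of such a policy does not depend on $\omega$. Apart from isolated noise, $X$ sees only the $c_i$ and $y$. Let $\zeta_1,\dots,\zeta_m$ be the source noises. Under an obedient policy, up to $O(\sigma)$ in $L^2$,

$$o=\zeta_1,\qquad c_i=\zeta_i+\zeta_{i+1},\qquad w=\zeta_m .$$

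Consequently,

$$w=(-1)^{m-1}o+\sum_{i}(-1)^{m-1-i}c_i+O(\sigma). \tag{10}$$

At $\sigma=0$, the $c_i$ are linearly independent and leave only the alternating direction of $\zeta$ undetermined. So $\nu=\operatorname{Var}(w\mid c_1,\dots,c_{m-1})$ tends to $1/m$ as $\sigma\to0$. We take $\sigma$ small enough that $\nu\ge1/(2m)$. Under an obedient policy, $\tilde x-x$ is noise independent of $(x,w)$, so $\mathbb E(\tilde x-w)^2\ge\mathbb E(x-w)^2$.

On linear policies, $J=J_0+\omega\Psi$. Here $J_0$ has compact sublevel sets, and $\Psi\ge0$ is continuous and vanishes exactly on obedient policies. Passing to a convergent subsequence as $\omega\to\infty$ gives the following fact.

(∗) *If all obedient members of a closed set of linear policies cost at least $1/(2m)$, then for large $\omega$ all its members cost at least $1/(4m)$.*

**Part 1.** Use two independent copies of the walk and of the path from $X$ to $L$, but only one path from $X'$ to $X$. Given the collider coordinates and the isolated noise, $(w^1,w^2)$ has covariance $\nu I_2$. Under an obedient linear policy, $y$ is jointly Gaussian with these variables. Conditioning on it subtracts a matrix of rank at most one, which leaves trace at least $\nu$. So every obedient linear policy costs at least $1/(2m)$.

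Now fix $\delta>0$ and choose $j$ with $\mathbb E(q_j(\zeta_1)-\zeta_1)^2\le\delta/4$. Let $e$ be an integer encoding $(q_j(o^1),q_j(o^2))$. Let $X$ round $y$ to the nearest valid integer, decode it, and apply (10) in both copies. For small $\sigma$ and $\eta$, this obedient policy costs at most $\delta$. By (∗), for large $\omega$ we have $J^{\rm lin}\ge1/(4m)$ and $J^*\le\delta$. Since $\delta$ is arbitrary, the ratio is unbounded.

**Part 2.** Use one copy, and let $\theta$ be the gain of $x$ on $y$. Obedient linear policies with $\theta=0$ cost at least $\nu$. Setting $e=\pm o$ and applying (10) with $\pm y$ in place of $o$ gives two obedient linear policies, one with $\theta=1$ and one with $\theta=-1$. For small $\sigma$ and $\eta$, both cost less than $1/(8m)$. By (∗), we can choose $\omega$ so that $J\ge1/(4m)$ on the hyperplane $\theta=0$.

Let $K^1$ be a best linear policy. It lies strictly on one side of this hyperplane. Through the local losses, add $\tau\,\mathbb E\|u-K^1s\|^2$ to the cost, with $\tau>0$. Since $\operatorname{Cov}(s)\succ0$, the policy $K^1$ becomes the unique global minimizer.

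For small $\tau$, the other side still contains a policy of cost below $1/(4m)$. The minimum over that closed half-space is therefore attained in its interior. It is a local minimum, and it is not global. ∎

## C Detailed Related Work

**Optimality of linear policies.** Radner (1962) treated static teams, and Ho and Chu (1972) reduced partially nested teams to them. The passage to shared policies, and the implication from statement 3 to statement 1 in Theorem 1, are due to Chu (1972). Yüksel (2009) and Mahajan and Yüksel (2010) gave conditional independence conditions under which missing information is irrelevant. Screening is a graphical condition of this kind, and Example 1 shows that it is not necessary. Asghari and Nayyar (2016) gave a sufficient condition on the parameters. Bansal and Başar (1987) and Lu and Li (2026) study linear optimality within particular two-stage families. Our results concern arbitrary diagrams and hold uniformly over the parameters.

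Sending observations through actions goes back to Bismut (1973), and the advantage of nonlinear coding across mismatched dimensions goes back to Shannon (1949). Our wires use both ideas. Mitter and Sahai (1999) proved the unbounded gap for Witsenhausen's example.

**Optimization over linear policies.** Quadratic invariance characterizes convexity of the standard reparametrization of linear controllers (Rotkowitz and Lall, 2006; Lessard and Lall, 2011). Rotkowitz (2008) relates it to partial nestedness in response to Witsenhausen's question. Furieri and Kamgarpour (2019) and Furieri et al. (2020) prove global convergence under quadratic invariance and in some further cases. Theorem 4 supplies a graphical class that allows forgetting, and Theorem 5 shows that this class is maximal under local losses.

**Graphical and algebraic tools.** Using d-separation to discard an action's inputs is standard for influence diagrams (Lauritzen and Nilsson, 2001). Van Merwijk et al. (2022) proved such a criterion complete for soluble diagrams with finite domains. Giving each visit of a walk its own coordinate, in App. B.6, follows their node-copying technique. The basis propagation in Algorithm 1 is that of Tzeng (1992). Division rings were used for automata equivalence by Harju and Karhumäki (1991), and noncommutative rank algorithms by Arvind et al. (2024).

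## D Limitations

We assume a finite diagram, nondegenerate noise and positive effort costs. Actions are observed only through states, so patterns in which an agent sees another's action without noise are not covered.

Linear completeness concerns all dimensions and parameters. A diagram that fails our test can still have particular models in which linear policies are optimal, and we do not characterize those models.

The running time of Algorithm 1 is a polynomial of high degree. Theorem 4 assumes exact gradients.
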